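\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\n}[1]{\lVert#1\rVert}
\newcommand{\Hs}{H^{\star}}
\newcommand{\Ho}{H^{\circ}}
\newcommand{\uni}{\mathbf{u}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Smallest Entropy Satisfying Pinsker's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
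Among all nonnegative entropies on the probability simplex $\Delta^K$ whose Bregman divergence satisfies Pinsker's inequality $D(p\Vert q)\ge\frac12\n{p-q}_1^2$, there is a pointwise smallest one, $\Hs$.
We prove that $\Hs$ is within one bit of the Shannon entropy, at every distribution and in every dimension.
Hence every nonnegative proper loss satisfying Pinsker's inequality is, up to one bit, a code length.
We then give an explicit entropy $\Ho$, which is logarithmic until one outcome has probability $1/2$ and quadratic in that probability afterwards, and we show that $\Ho-\Hs$ tends to zero exactly when the third largest probability does.
As a consequence, the smallest range of a $1$-strongly convex regularizer on $(\Delta^K,\n{\cdot}_1)$ is
\[
R_K=\ln\frac K2+\frac12-\frac{1}{(\ln K)^{\Theta(1)}}\;.
\]
\end{abstract}

\section{Introduction and Related Works}

A forecaster who reports a distribution $q$ on $[K]\coloneqq\{1,\dots,K\}$ and then sees an outcome $Y\sim p$ pays a loss $\ell(q,Y)$.
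If the loss is proper, its Bayes risk $G(p)\coloneqq\E_{Y\sim p}[\ell(p,Y)]$ is a concave function, called its entropy, and the excess risk is the Bregman divergence $D_{-G}(p\Vert q)$ \citep{GR}.
For the log loss, $G$ is the Shannon entropy $H$, and Pinsker's inequality states that
\begin{equation}\label{eq:pinsker}
D_{-G}(p\Vert q)\ge\tfrac12\n{p-q}_1^2\;.
\end{equation}
This inequality makes a good forecast useful for every bounded decision problem.
It also makes $-G$ a regularizer for prediction with expert advice: with losses in $[-1,1]$ and learning rate $\eta$, the regret after $T$ rounds is at most $(\max G-\min G)/\eta+\eta T/2$.

\citet{BCC} found the sharp constant in \eqref{eq:pinsker} for every Tsallis entropy and every $K$, and discovered that it can depend on the parity of $K$.
Multiplying an entropy by a scalar multiplies its constant, so two entropies can be compared only after both are scaled to satisfy \eqref{eq:pinsker}.
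The smaller one then gives the same control of total variation at a lower Bayes risk, and it gives the better regret bound.
There is no reason to confine this comparison to one parametric family, and so we ask:
\begin{quote}\centering\itshape
Which entropy is the smallest one that satisfies Pinsker's inequality?
\end{quote}

Theorem~\ref{thm:main} answers this question at two levels of precision.
First, every nonnegative $G$ satisfying \eqref{eq:pinsker} obeys $G\ge H-\ln2$ on the whole simplex.
No symmetry, decomposability, chain rule or data processing is assumed, so the Shannon entropy is recovered from the norm $\n{\cdot}_1$ alone.
Second, the Shannon entropy is not the exact answer.
We give a smaller explicit entropy $\Ho$ and prove that it is asymptotically optimal along a sequence of distributions if and only if the third largest probability tends to zero.
The obstruction is a parity effect: three signs cannot sum to zero.
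The same effect makes the convergence at the uniform distribution logarithmically slow.

\begin{table}[t]
\centering
\caption{The smallest range $R_K$ of a $1$-strongly convex function on $(\Delta^K,\n{\cdot}_1)$. Its reciprocal is the best Pinsker constant of any entropy of unit range.}
\label{tab}
\medskip
\begin{tabular}{@{}ll@{}}
\toprule
Bound & Origin\\
\midrule
$R_K\le\ln K$ & Pinsker's inequality; best Tsallis bound for $K\ge8$\\[3pt]
$R_K\ge\ln K-\frac12\ln\ln K-O(1)$ & Regret against independent random losses\\[3pt]
$R_K\le\ln\frac K2+\frac12-c(\ln K)^{-6}$ & Theorem~\ref{thm:main}, for $K\ge3$\\[3pt]
$R_K\ge\ln\frac K2+\frac12-C(\ln K)^{-1/6}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Optimal Regularizers.}
The link between uniformly convex functions and martingales goes back to \citet{Pisier}.
\citet{SST} used it to show that mirror descent is nearly minimax optimal, and \citet{GSJ} compute regularizers that are optimal up to a constant factor.
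For the simplex, the random-loss argument of \citet{CFHHSW} gives $R_K\ge\frac12(\E\max_kZ_k)^2$ with independent standard Gaussians $Z_k$.
This is the best earlier lower bound that we know.
It concerns only the range, and it leaves an unbounded gap (Table~\ref{tab}).
\citet{Neyman} bounded the $\n{\cdot}_1$-variation of martingales of probabilities in terms of the Shannon entropy and showed that the resulting order in $K$ is tight.

\paragraph{Other Refinements and Characterizations.}
Refinements of Pinsker's inequality usually keep the Kullback--Leibler divergence and increase the right-hand side \citep{FHT}.
The closest to our work is that of \citet{OW}, whose constant depends on how evenly the reference distribution can be split in two.
We keep the right-hand side and minimize the entropy.
The log loss has been singled out by data processing \citep{JCNVW}, and \citet{PW} showed that its excess risk dominates that of a class of other proper losses.
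Corollary~\ref{cor:kraft} is a statement in the opposite direction.

\section{The Smallest Pinsker Entropy}

Throughout, $K\ge2$, the vertices of $\Delta^K$ are $e_1,\dots,e_K$, and $\uni$ is the uniform distribution.
We write $p_{(1)}\ge p_{(2)}\ge\cdots$ for the sorted coordinates of $p$, with $p_{(3)}\coloneqq0$ if $K=2$, and $H(p)\coloneqq-\sum_kp_k\ln p_k$.

\begin{definition}[Pinsker entropies]
A function $G\colon\Delta^K\to[0,\infty)$ is a \emph{Pinsker entropy} if, for all $p,q\in\Delta^K$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:def}
G\bigl(\lambda p+(1-\lambda)q\bigr)\ge\lambda G(p)+(1-\lambda)G(q)+\tfrac12\lambda(1-\lambda)\n{p-q}_1^2\;.
\end{equation}
We let $\Hs$ be the pointwise infimum of all Pinsker entropies, and $R_K\coloneqq\Hs(\uni)$.
\end{definition}

\begin{remark}
For differentiable $G$, conditions \eqref{eq:pinsker} and \eqref{eq:def} are equivalent.
Condition \eqref{eq:def} is preserved by infima, so $\Hs$ is itself a Pinsker entropy.
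It is symmetric and concave, hence maximal at $\uni$, and it vanishes at the vertices.
If $f$ is $1$-strongly convex on $(\Delta^K,\n{\cdot}_1)$, then $\sup f-f$ is a Pinsker entropy.
Therefore $R_K$ is the smallest possible range of such an $f$.
\end{remark}

Our candidate for $\Hs$ corrects $H$ by the slack of the binary Pinsker inequality at $1/2$.

\begin{definition}[The corrected entropy]
Let $\kappa(s)\coloneqq0$ for $s\le1/2$, and
\[
\kappa(s)\coloneqq s\ln(2s)+(1-s)\ln\bigl(2(1-s)\bigr)-2\bigl(s-\tfrac12\bigr)^2\qquad\text{for }s\in[\tfrac12,1]\;.
\]
Note that $\kappa(1)=\ln2-\frac12$. We set
\[
\Ho(p)\coloneqq H(p)-\kappa(1)+\sum_{k\in[K]}\kappa(p_k)\;.
\]
\end{definition}

The function $\kappa$ is nondecreasing, convex and $C^2$ on $[0,1)$, with $\kappa''(s)=\frac1s+\frac1{1-s}-4$ for $s\ge1/2$.
If $p_{(1)}\le1/2$, then $\Ho(p)=H(p)-\ln2+\frac12$.
If $s=p_{(1)}\in[1/2,1)$ and $p'$ is the conditional distribution of the other outcomes, then $\Ho(p)=2s(1-s)+(1-s)H(p')$.

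\begin{theorem}[The smallest Pinsker entropy]\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for every $K\ge2$ and $p\in\Delta^K$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The function $\Ho$ is a Pinsker entropy, and
\[
H(p)-\ln2\le\Hs(p)\le\Ho(p)\le H(p)\;.
\]
\item With the right-hand side read as $0$ when $p_{(3)}=0$,
\[
c\cdot p_{(3)}^{12}\le\Ho(p)-\Hs(p)\le C\cdot\Bigl(\ln\frac1{p_{(3)}}\Bigr)^{-1/6}\;.
\]
\item If $K\ge3$, then
\[
\frac{c}{(\ln K)^{6}}\le\ln\frac K2+\frac12-R_K\le\frac{C}{(\ln K)^{1/6}}\;.
\]
\end{enumerate}
\end{theorem}

The first consequence concerns the values of a loss at individual outcomes.

\begin{corollary}[Pinsker implies Kraft]\label{cor:kraft}
Let $\ell\colon\Delta^K\times[K]\to[0,\infty]$ have finite Bayes risk and excess risk at least $\frac12\n{p-q}_1^2$ for all $p,q$. Then
\[
\sum_{k\in[K]}e^{-\ell(q,k)}\le2\qquad\text{for every }q\in\Delta^K\;.
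\]
Equivalently, for every $q$ there is $p\in\Delta^K$ with $-\ln p_k\le\ell(q,k)+\ln2$ for all $k$.
\end{corollary}
\begin{proof}
Apply the hypothesis to the forecast $\lambda p+(1-\lambda)q$ under $p$ and under $q$, and average. This shows that the Bayes risk $G$ satisfies \eqref{eq:def}.
Now fix $q$, let $Z$ be the sum in the statement, and set $p_k\coloneqq e^{-\ell(q,k)}/Z$.
Then $H(p)-\ln Z=\E_{Y\sim p}[\ell(q,Y)]\ge G(p)\ge H(p)-\ln2$.
\end{proof}

\begin{corollary}[A characterization of the Shannon entropy]
The Shannon entropy is the smallest family of Pinsker entropies, one for each $K$, that satisfies $G(p\otimes q)\le G(p)+G(q)$.
\end{corollary}
\begin{proof}
For any such family and every $m\ge1$, we have $mG(p)\ge G(p^{\otimes m})\ge mH(p)-\ln2$.
\end{proof}

The next proposition, proved by standard duality arguments in Appendix~\ref{app:dual}, shows that Theorem~\ref{thm:main} evaluates the sharp constants of three other problems.
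A martingale is \emph{dyadic} if it has finitely many steps, each of the form $\pm d$ with a fair sign and $d$ determined by the past.

\begin{proposition}\label{prop:dual}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The supremum of $\E\sum_t\n{M_t-M_{t-1}}_1^2$ over $\Delta^K$-valued martingales with $M_0=p$ equals $2\Hs(p)$. It suffices to consider dyadic martingales.
\item $R_K$ is the smallest $R$ such that, for every $\eta>0$, some algorithm for $K$ experts with losses in $[-1,1]$ has regret at most $R/\eta+\eta T/2$ at all times $T$.
\item $R_K$ is the smallest $R$ such that $\E\max_kX_{\tau,k}\le\sqrt{2R\cdot\E\tau}$ for every martingale $X$ with $X_0=0$ and increments in $[-1,1]^K$, and every integrable stopping time $\tau$.
\end{enumerate}
\end{proposition}

So the term $\ln K$ in the guarantee of exponential weights can be replaced by $\ln\frac K2+\frac12$, by using the regularizer $-\Ho$. As $K\to\infty$, no algorithm lowers it by a further constant for all $\eta$.

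\begin{remark}[The loss of $\Ho$]
If $q_{(1)}\le1/2$, the proper loss with Bayes risk $\Ho$ is $\ell(q,k)=-\ln q_k-\kappa(1)$.
If $q_l\ge1/2$, it is
\[
\ell(q,l)=2(1-q_l)^2\;,\qquad\ell(q,k)=2q_l^2+\ln\frac{1-q_l}{q_k}\quad(k\ne l)\;.
\]
This is the Brier loss for the event that the favorite occurs, plus the log loss among the other outcomes when it does not.
As $\kappa$ is convex, the excess risk lies between $\frac12\n{p-q}_1^2$ and the Kullback--Leibler divergence.
\end{remark}

We close the section by locating the Tsallis entropies in this picture.
For $\alpha>0$, normalize them as $\bar S_\alpha(p)\coloneqq(1-\sum_kp_k^\alpha)/(\alpha(\alpha-1))$, with $\bar S_1\coloneqq H$.

\begin{remark}
The constants $C_{\alpha,K}$ of \citet{BCC} give $R_K\le\bar S_\alpha(\uni)/C_{\alpha,K}$.
For $K\ge8$, the best choice is $\alpha=1$.
For $K=2,3$, the choice $\alpha=2$ gives $R_2\le1/2$ and $R_3\le8/9$.
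Both are equalities, because strong concavity at the maximizer $\uni$ yields $R_K\ge\frac12\n{e_1-\uni}_1^2$.
Thus their odd-dimensional constant $C_{2,3}=3/8$ is optimal among all entropies of the same range.
\end{remark}

Part (a) also has a version in which Tsallis entropies are extremal. It is informative for $\alpha$ near $1$, where $\bar S_\alpha$ can be large, and it is proved in Appendix~\ref{app:tsallis}.

\begin{proposition}\label{prop:tsallis}
Let $\alpha\in[1,2]$ and $\beta\coloneqq2/(3-\alpha)$.
Then $\bar S_\alpha$ satisfies \eqref{eq:def} with $\n{\cdot}_\beta$ in place of $\n{\cdot}_1$, and every nonnegative $G$ that does so obeys $G\ge\bar S_\alpha-4$.
\end{proposition}

\section{Probabilistic Intuition Behind the Proof}

By Proposition~\ref{prop:dual}, a lower bound on $\Hs$ amounts to a way of revealing an outcome gradually so that Pinsker's inequality is nearly tight at each step.
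Suppose that the posterior moves from $p$ in the direction $v_k=p_k\sigma_k$.
Twice the entropy spent is $\sum_kp_k\sigma_k^2$, while the squared distance traveled is $(\sum_kp_k|\sigma_k|)^2$.
The difference is the variance of $|\sigma|$ under $p$.
Nothing is wasted when all probabilities move at the same relative speed, half of the mass going up and half going down.

If one outcome has mass above $1/2$, no such split exists, and $\kappa$ accounts for the waste.
Otherwise, if there are at most two heavy outcomes, we can move them in opposite directions and use the light outcomes to restore the balance.
Three outcomes of mass close to $1/3$ cannot be balanced.

It remains to see how often three heavy outcomes coexist.
Without waste, each probability is a geometric Brownian motion.
One that starts at $1/K$ and becomes heavy does so at time $2\ln K+O(\sqrt{\ln K})$, and the arrival time is spread over this whole window.
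So heavy outcomes tend to appear one at a time.
The window is only logarithmically long, however, and this keeps the probability of an overlap above a power of $1/\ln K$.

For the lower bounds on $\Hs$ we avoid constructing the martingale and use a comparison argument, as in the theory of convex envelopes \citep{Oberman}.
We add a penalty to $G-\Ho$ and show that, at any point that could be a negative minimum, the sum is strictly concave in some direction.

\section{Toward the Proof: Auxiliary Results}

A vector $v$ is \emph{tangent} at $p$ if it vanishes outside the support of $p$ and $\sum_kv_k=0$.
Sums involving $\sigma_k\coloneqq v_k/p_k$ run over that support.
The function $\Ho$ is continuous, and it is $C^2$ on the relative interior of each face of positive dimension.
For $p$ not a vertex and $v$ tangent at $p$, define the \emph{slack}
\[
\Lambda(p,v)\coloneqq-\nabla^2\Ho(p)[v,v]-\n{v}_1^2
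=\sum_kp_k\sigma_k^2-\sum_k\kappa''(p_k)v_k^2-\n{v}_1^2\;.
\]

\begin{lemma}[The slack is a sum of squares]\label{lem:slack}
If $p_{(1)}\le1/2$, then
\begin{equation}\label{eq:slackA}
\Lambda(p,v)=\sum_kp_k\bigl(|\sigma_k|-\n{v}_1\bigr)^2\;.
\end{equation}
If $p_l=1-\rho\ge1/2$, let $\mu\coloneqq-v_l/\rho$ and $\nu\coloneqq\sum_{k\ne l}|v_k|/\rho$. Then
\begin{equation}\label{eq:slackB}
\Lambda(p,v)=\sum_{k\ne l}p_k\Bigl[(1-2\rho)(\sigma_k-\mu)^2+\rho\bigl(|\sigma_k|-|\mu|\bigr)^2+\rho\bigl(|\sigma_k|-\nu\bigr)^2\Bigr]\;,
\end{equation}
and in particular $\Lambda(p,e_l-p)=0$.
\end{lemma}
\begin{proof}
Identity \eqref{eq:slackA} follows from $\n{v}_1=\sum_kp_k|\sigma_k|$.
For \eqref{eq:slackB}, let $\langle\cdot\rangle$ denote the average with weights $p_k/\rho$, $k\ne l$, so that $\langle\sigma\rangle=\mu$ and $\langle|\sigma|\rangle=\nu$.
We have $1/p_l-\kappa''(p_l)=4-1/\rho$ and $\n{v}_1=\rho(\nu+|\mu|)$. Hence
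\begin{align*}
\Lambda/\rho&=\langle\sigma^2\rangle-\mu^2+4\rho\mu^2-\rho(\nu+|\mu|)^2\\
&=(1-2\rho)\bigl(\langle\sigma^2\rangle-\mu^2\bigr)+\rho\bigl(\langle\sigma^2\rangle-2\nu|\mu|+\mu^2\bigr)+\rho\bigl(\langle\sigma^2\rangle-\nu^2\bigr)\;.
\end{align*}
For $v=e_l-p$, we have $\sigma_k=\mu=-1$ for all $k\ne l$, and $\nu=1$.
\end{proof}

We will use one special case of \eqref{eq:slackA} twice. If $p_{(1)}\le1/2$ and $\e_k\in\{\pm1\}$, then
\begin{equation}\label{eq:signs}
m\coloneqq\sum_kp_k\e_k\;,\quad v_k\coloneqq p_k(\e_k-m)\qquad\Longrightarrow\qquad\Lambda(p,v)=m^2(1-m^2)\;,
\end{equation}
because $|\sigma_k|=1-m\e_k$.

\begin{remark}\label{rem:basic}
Every Pinsker entropy $G$ is lower semicontinuous, being a finite concave function on a polytope \citep[Theorem~10.2]{Rock}.
Also, \eqref{eq:def} gives $G(\lambda e_i+(1-\lambda)e_j)\ge2\lambda(1-\lambda)$ for $i\neq j$.
That is, $G(p)\ge\Ho(p)$ whenever $p_{(3)}=0$.
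\end{remark}

For $y\in[0,\infty)^K$, write $|y|\coloneqq\sum_ky_k$ and $\widehat G(y)\coloneqq|y|\,G(y/|y|)$, with $\widehat G(0)\coloneqq0$. For any function $F$, let
\[
\partial^2F(y;z)\coloneqq\limsup_{h\to0}\frac{F(y+hz)+F(y-hz)-2F(y)}{h^2}\;.
\]
This quantity is nonnegative at a minimizer of $F$, for every direction $z$ in which it is defined.

\begin{lemma}[Second-order comparison]\label{lem:second}
Let $G$ be a Pinsker entropy and $\theta>0$.
Suppose that $y\ne0$, that $p\coloneqq y/|y|$ is not a vertex, and that $z\in\R^K$ vanishes outside the support of $y$.
Then, with $v\coloneqq\bigl(z-p\sum_kz_k\bigr)/|y|$,
\[
\partial^2\bigl((1+\theta)\widehat G-\widehat{\Ho}\bigr)(y;z)\le|y|\bigl(\Lambda(p,v)-\theta\n{v}_1^2\bigr)\;.
\]
\end{lemma}
\begin{proof}
Let $p^\pm\coloneqq(y\pm hz)/|y\pm hz|$ and $\lambda\coloneqq|y+hz|/(2|y|)$.
Then $p=\lambda p^++(1-\lambda)p^-$, $p^+-p^-=2hv+O(h^2)$, and $\lambda\to1/2$.
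Multiplying \eqref{eq:def} by $2|y|$ gives $\partial^2\widehat G(y;z)\le-|y|\n{v}_1^2$.
By the chain rule, the second derivative of $\widehat{\Ho}$ along $z$ is $|y|\nabla^2\Ho(p)[v,v]=-|y|(\Lambda(p,v)+\n{v}_1^2)$.
\end{proof}

The penalty in the sharp bound is built from the following kernel. It measures how likely a mass $x$ is to exceed a threshold $\eta$ after time $s$.
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\begin{lemma}[The arrival kernel]\label{lem:kernel}
Fix $\eta>0$. For $s,x>0$, let
\[
w_s(x)\coloneqq\sqrt x\,e^{-s/8}\,\Phi\Bigl(\frac{\ln(x/\eta)}{\sqrt s}\Bigr)\;,\qquad\dot w_s(x)\coloneqq xw_s'(x)\;,\qquad\ddot w_s(x)\coloneqq x^2w_s''(x)\;,
\]
and let $w_s(0)\coloneqq0$. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\ddot w_s=2\,\partial_sw_s$.
\item For $s\ge4$, on $[\eta,\infty)$ we have $\dot w_s\ge w_s/2$ and $-w_s/2\le\ddot w_s\le0$, and $\ddot w_s$ is nonincreasing. Moreover, $w_4(x)\ge\sqrt x/4$ there.
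\item $\int_0^\infty w_s(x)\dd s\le8x/\sqrt\eta$ for all $x\ge0$.
\item If $a\coloneqq\ln(\eta/x)\ge1$, then $w_s(x)\le2x/\sqrt{\eta a}$ for all $s>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi\coloneqq\ln(x/\eta)$ and $f(\xi)\coloneqq\Phi(\xi/\sqrt s)$. Then
\[
\dot w_s=\sqrt x\,e^{-s/8}\bigl(f/2+f'\bigr)\;,\qquad\ddot w_s=\sqrt x\,e^{-s/8}\bigl(f''-f/4\bigr)\;.
\]
Since $\partial_sf=f''/2$, item (i) follows.

(ii): Let $t\coloneqq\xi/\sqrt s\ge0$. Then $f\ge1/2$, $f'\ge0$, and $0\le-f''=t\varphi(t)/s\le1/16$. This gives the bounds on $\dot w_s$ and $\ddot w_s$.
The derivative of $-\ddot w_s$ in $\xi$ has the sign of $f/8-f''/2+f'/4-f'''$. This is positive, because $f'''\le t^2\varphi(t)/8<1/16$.
Finally, $e^{-1/2}/2>1/4$.

(iii): For $x\ge\eta$, the integral is at most $8\sqrt x\le8x/\sqrt\eta$.
For $x<\eta$, recall that a Brownian motion at an independent exponential time of mean $8$ has density $\frac14e^{-|t|/2}$. The integral therefore equals $4\sqrt x\,e^{\xi/2}=4x/\sqrt\eta$.

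(iv): Let $t\coloneqq\sqrt s/2-a/\sqrt s$. Then $s/8+a^2/(2s)=t^2/2+a/2$ and $\sqrt s=t+\sqrt{t^2+2a}\le2|t|+\sqrt{2a}$.
The Gaussian tail bound $\Phi(-r)\le\varphi(r)/r$ gives
\[
w_s(x)\le\frac{x}{\sqrt\eta}\cdot\frac{\sqrt s\,\varphi(t)}{a}\le\frac{x}{\sqrt\eta}\cdot\frac{1+\sqrt a}{a}\le\frac{2x}{\sqrt{\eta a}}\;.\qedhere
\]
\end{proof}

The last lemma shows that three heavy outcomes always leave room to improve on $\Ho$.

\begin{lemma}[Parity]\label{lem:parity}
There is an absolute constant $c_*>0$ such that, for all distinct $i,j,k$, the function $\Ho(p)-c_*(p_ip_jp_k)^4$ is a Pinsker entropy.
\end{lemma}
\begin{proof}
Take the indices to be $1,2,3$ and let $P\coloneqq p_1p_2p_3$.
The function is continuous and vanishes at the vertices, and every open segment in $\Delta^K$ lies in the relative interior of one face.
So it suffices to prove that $\Lambda(p,v)+c_*\nabla^2P^4[v,v]\ge0$ for every $v$ tangent at a non-vertex $p$.
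If $P=0$, this is Lemma~\ref{lem:slack}. Otherwise,
\[
\nabla^2P^4[v,v]=4P^4B\;,\qquad B\coloneqq4(\sigma_1+\sigma_2+\sigma_3)^2-\sigma_1^2-\sigma_2^2-\sigma_3^2\;.
\]
By Lemma~\ref{lem:slack}, $\Lambda\ge P\,\Pi$, where $\Pi$ has one of two forms.
If none of $p_1,p_2,p_3$ exceeds $1/2$, then
\[
\Pi=\tfrac12\sum_{k=1}^3\bigl(|\sigma_k|-|\mu|\bigr)^2
\]
for some $\mu\in\R$: use \eqref{eq:slackA} with $\mu=\n{v}_1$, or \eqref{eq:slackB} together with $(\sigma_k-\mu)^2\ge(|\sigma_k|-|\mu|)^2$.
If instead $p_1=1-\rho>1/2$, say, then
\[
\Pi=\sum_{k=2}^3\Bigl[(1-2\rho)(\sigma_k-\mu)^2+\rho\bigl(|\sigma_k|-|\mu|\bigr)^2\Bigr]\;,\qquad\sigma_1=-\frac{\rho\mu}{1-\rho}\;.
\]
In the second form, let $\rho$ range over the closed interval $[0,1/2]$.

In either form, $\Pi=0$ implies $|\sigma_2|=|\sigma_3|=|\mu|\ge|\sigma_1|$, and also that $|\sigma_1|=|\mu|$ or $\sigma_2=\sigma_3$.
Both alternatives give $|\sigma_1+\sigma_2+\sigma_3|\ge|\mu|$, so $B\ge\mu^2$.
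Thus $B>0$ at every zero of $\Pi$ with $(\mu,\sigma_1,\sigma_2,\sigma_3)\ne0$.
The functions $\Pi$ and $B$ are continuous and homogeneous of degree two in these four variables.
By compactness, $\Pi\ge4c_*\max\{-B,0\}$ for an absolute constant $c_*>0$.
Hence $\Lambda\ge P^4\Pi\ge-4c_*P^4B$.
\end{proof}

\section{The Proof}

We prove the three parts of Theorem~\ref{thm:main} in order.

\subsection*{Part (a): one bit}

Lemma~\ref{lem:slack} gives $\Lambda\ge0$, so $\Ho$ satisfies \eqref{eq:def} on every segment.
It vanishes at the vertices, so it is a Pinsker entropy.
At most one coordinate of $p$ exceeds $1/2$, whence $H-\kappa(1)\le\Ho\le H$.
It remains to show that every Pinsker entropy $G$ satisfies
\begin{equation}\label{eq:crude}
G\ge\Ho-\tfrac12\;.
\end{equation}
Fix $\theta>0$, and let $p$ minimize the lower semicontinuous function
\[
F\coloneqq(1+\theta)G-\Ho+\tfrac12\bigl(1-\n{\cdot}_2^2\bigr)
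\]
on $\Delta^K$. Suppose that $p$ is not a vertex.
For tangent $v$, Lemma~\ref{lem:second} gives $\partial^2F(p;v)\le\Lambda(p,v)-\n{v}_2^2-\theta\n{v}_1^2$.
We reach a contradiction by finding $v\ne0$ with $\Lambda(p,v)\le\n{v}_2^2$.

If $p_l\ge1/2$ for some $l$, take $v=e_l-p$.
Otherwise, choose signs $\e$ that minimize $|m|$ in \eqref{eq:signs}, with $m\ge0$, and take the corresponding $v$.
(Partitions of this kind are used in feedback coding; see \citealp{NJW}.)
If $m=0$, then $\Lambda=0$ and $v\neq0$.
If $m>0$, every $k$ in the support with $\e_k=1$ has $p_k\ge m$, since flipping its sign replaces $m$ with $m-2p_k$.
These indices have total mass $(1+m)/2>1/2$, so there are at least two of them, and therefore $m\le1/3$. Hence
\[
\n{v}_2^2\ge(1-m)^2\cdot m\cdot\frac{1+m}{2}\ge m^2(1-m^2)=\Lambda(p,v)>0\;.
\]
So $p$ is a vertex, and $\min F\ge0$. Letting $\theta\to0$ proves \eqref{eq:crude}.\qed

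\subsection*{Part (b): the sharp bound}

The lower bound is Lemma~\ref{lem:parity} applied to the three largest coordinates.
For the upper bound, fix a Pinsker entropy $G$, $\theta>0$ and $\eta\in(0,1/4]$.
We work on the whole orthant, where coordinates can be moved independently. Define
\begin{gather*}
A(y)\coloneqq e\eta^2\sum_k\bigl(1-e^{-y_k/\eta}\bigr)\;,\\
Q_s(y)\coloneqq\sum_{i<j<k}w_s(y_i)w_s(y_j)w_s(y_k)\;,\qquad W(y)\coloneqq\int_4^\infty Q_s(y)\dd s\;,
\end{gather*}
and
\[
F(y)\coloneqq(1+\theta)\widehat G(y)-\widehat{\Ho}(y)+\theta|y|+\frac{A(y)+32W(y)}{\sqrt\eta}\;.
\]
The functions $A$ and $W$ are nonnegative, continuous, and smooth in the positive coordinates.
Differentiation under the integral is justified by the factor $e^{-3s/8}$ in $Q_s$.
We will show that
\begin{equation}\label{eq:claim}
F\ge-\sqrt\eta/2\qquad\text{on }[0,\infty)^K\;.
\end{equation}

\paragraph{Step 1: the minimum is attained.}
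Since $F$ is lower semicontinuous, it suffices to show that $F(y)\to\infty$ along any sequence with $|y|\to\infty$ and $y/|y|\to p$.
If $p_{(3)}>0$, then $W(y)$ grows at least like $|y|^{3/2}$, while the other terms sum to at least $-|y|/2$ by \eqref{eq:crude}.
If $p_{(3)}=0$, then Remark~\ref{rem:basic} gives $\liminf F(y)/|y|\ge\theta$.

Let $y$ be a minimizer, with coordinates labeled so that $y_1\ge y_2\ge\cdots$.
If $|y|\le\sqrt\eta$, then \eqref{eq:claim} follows from \eqref{eq:crude}.
If $y$ has at most two nonzero coordinates, then $F(y)\ge0$ by Remark~\ref{rem:basic}.
So assume that $|y|>\sqrt\eta$ and $y_3>0$, and let $p\coloneqq y/|y|$.
We will find a direction $z$ with $\partial^2F(y;z)<0$, which contradicts minimality.

\paragraph{Step 2: the case $p_1\ge1/2$.}
Here $y_1>\sqrt\eta/2\ge\eta$, so $A$ and $W$ have nonpositive second derivatives in $y_1$, by Lemma~\ref{lem:kernel}(ii).
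For $z=e_1$, the vector $v$ in Lemma~\ref{lem:second} is a nonzero multiple of $e_1-p$, and its slack is zero.
Hence $\partial^2F(y;e_1)<0$.

\paragraph{Step 3: a random direction for $p_1<1/2$.}
Let $D\coloneqq\{k\in\{1,2\}:y_k\ge\eta\}$, which is $\emptyset$, $\{1\}$ or $\{1,2\}$.
Set $\e_1\coloneqq1$ if $1\in D$ and $\e_2\coloneqq-1$ if $2\in D$, and let
\[
b\coloneqq\frac{\sum_{k\in D}\e_ky_k}{\sum_{k\notin D}y_k}\;.
\]
Since $p_1<1/2$, we have $0\le b<1$.
For $k\notin D$, let the $\e_k$ be independent random signs with mean $-b$. Take
\[
z_k\coloneqq y_k(\e_k+b)\qquad(k\in[K])\;.
\]
The vector $v$ of Lemma~\ref{lem:second} is then the one in \eqref{eq:signs}.
It is nonzero with positive probability, because $\e_3$ takes both values and $y_3>0$.
The choice of $b$ gives $\E m=0$, so
\begin{equation}\label{eq:waste}
|y|\,\E\Lambda(p,v)\le|y|\,\E m^2=(1-b^2)\sum_{k\notin D}\frac{y_k^2}{|y|}\;.
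\end{equation}
The coordinates $z_k$ with $k\notin D$ are independent and centered, with variances $(1-b^2)y_k^2$.
Each summand of $A$ is concave and has second derivative at most $-1$ on $[0,\eta]$. Hence
\begin{equation}\label{eq:A}
\E\,\nabla^2A[z,z]\le-(1-b^2)\sum_{k:\,y_k<\eta}y_k^2\;.
\end{equation}

\paragraph{Step 4: the curvature of $W$.}
We claim that, for every $s\ge4$,
\[
\Gamma\coloneqq\E\,\nabla^2Q_s[z,z]-(1-b^2)\sum_ky_k^2\,\partial_{kk}Q_s\le0\;.
\]
Only derivatives in the coordinates of $D$ contribute to $\Gamma$.
If $D=\emptyset$, then $\Gamma=0$.
If $D=\{1\}$, then $\Gamma=2b(1+b)\,y_1^2\,\partial_{11}Q_s\le0$.
Now let $D=\{1,2\}$, so that $z_1=(1+b)y_1$ and $z_2=-(1-b)y_2$.
Write $\omega_k,\dot\omega_k,\ddot\omega_k$ for the values of $w_s,\dot w_s,\ddot w_s$ at $y_k$. Then
\begin{align*}
\Gamma={}&2b\bigl[(1+b)\ddot\omega_1-(1-b)\ddot\omega_2\bigr]\sum_{3\le j<k}\omega_j\omega_k\\
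&+\bigl[2b(1+b)\ddot\omega_1\omega_2-2b(1-b)\omega_1\ddot\omega_2-2(1-b^2)\dot\omega_1\dot\omega_2\bigr]\sum_{j\ge3}\omega_j\;.
\end{align*}
By Lemma~\ref{lem:kernel}(ii), $\ddot\omega_1\le\ddot\omega_2\le0$, so the first bracket is nonpositive.
By the same item, the second bracket is at most
\[
\omega_1\omega_2\Bigl(b(1-b)-\frac{1-b^2}{2}\Bigr)=-\frac{(1-b)^2}{2}\,\omega_1\omega_2\le0\;.
\]
This proves the claim.
Lemma~\ref{lem:kernel}(i) gives $\sum_ky_k^2\,\partial_{kk}Q_s=2\,\partial_sQ_s$. Integrating over $s\ge4$, we get
\begin{equation}\label{eq:W}
\E\,\nabla^2W[z,z]\le-2(1-b^2)\,Q_4(y)\;.
\end{equation}

\paragraph{Step 5: the penalties cover the slack.}
Since $|y|>\sqrt\eta$, the indices with $y_k<\eta$ contribute at most $\eta^{-1/2}\sum_{k:\,y_k<\eta}y_k^2$ to the sum in \eqref{eq:waste}.
Other indices occur in that sum only if $y_3\ge\eta$. In that case $D=\{1,2\}$, and they contribute at most
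\[
y_3\le\frac{\sqrt{y_1y_2y_3}}{\sqrt\eta}\le\frac{64\,Q_4(y)}{\sqrt\eta}\;.
\]
Combining Lemma~\ref{lem:second} with \eqref{eq:waste}, \eqref{eq:A} and \eqref{eq:W}, we obtain
\[
\E\,\partial^2F(y;z)\le-\theta|y|\,\E\n{v}_1^2<0\;.
\]
So some realization of $z$ gives the required contradiction, and \eqref{eq:claim} is proved.

\paragraph{Step 6: the size of the penalties.}
Now let $p\in\Delta^K$ be arbitrary, labeled in decreasing order.
Evaluate \eqref{eq:claim} at $p$ with $G=\Hs$, and let $\theta\to0$. Since $A(p)\le e\eta$,
\begin{equation}\label{eq:final}
\Ho(p)-\Hs(p)\le4\sqrt\eta+\frac{32\,W(p)}{\sqrt\eta}\;.
\end{equation}
The case $p_3=0$ is Remark~\ref{rem:basic}. Otherwise, let $N\coloneqq\ln(1/p_3)$.
If $N<64$, then \eqref{eq:crude} suffices, as $1/2\le N^{-1/6}$.
If $N\ge64$, take $\eta\coloneqq N^{-1/3}\le1/4$, so that $a\coloneqq\ln(\eta/p_3)\ge N/2$.
By Lemma~\ref{lem:kernel}(iv), $\sum_{k\ge3}w_s(p_k)\le2/\sqrt{\eta a}$ for all $s$.
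Each triple either contains both $1$ and $2$, or has at least two indices larger than $2$. Therefore
\[
Q_s(p)\le e^{-s/4}\cdot\frac{2}{\sqrt{\eta a}}+\frac{4}{\eta a}\sum_kw_s(p_k)\;,
\]
and Lemma~\ref{lem:kernel}(iii) yields
\[
\frac{W(p)}{\sqrt\eta}\le\frac{8}{\eta\sqrt a}+\frac{32}{\eta^2a}\le12N^{-1/6}+64N^{-1/3}\;.
\]
Together with \eqref{eq:final}, this proves part (b).\qed

\subsection*{Part (c): the rate is logarithmic}

Let $\delta\coloneqq\Ho(\uni)-\Hs(\uni)=\ln\frac K2+\frac12-R_K$.
Part (b) gives the upper bound on $\delta$, and also $\delta\ge c_*K^{-12}>0$.
For the lower bound we may therefore assume that $K$ is larger, and $\delta$ smaller, than suitable absolute constants.
We use It\^o's formula, Girsanov's theorem and the Dambis--Dubins--Schwarz time change \citep{RY}.

\paragraph{Step 1: a nearly optimal continuous martingale.}
By Proposition~\ref{prop:dual}(i), there is a dyadic martingale from $\uni$ whose expected sum of squared $\n{\cdot}_1$-steps is at least $2\Ho(\uni)-4\delta$.
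Replace each nonzero step $\pm d$ by a Brownian motion in the direction $d/\n{d}_1$, run until the displacement is $\pm d$. This takes expected time $\n{d}_1^2$.
Afterwards, continue along at most $K-1$ maximal segments in successive faces until a vertex $e_Y$ is reached.
We obtain a continuous martingale $(M_t)_{t\le\tau}$, driven by a standard Brownian motion in directions $v_t$ with $\n{v_t}_1=1$, such that $\frac12\E\tau\ge\Ho(\uni)-2\delta$.

Let $\eta\coloneqq c_1/\sqrt{\ln K}$, with a small absolute constant $c_1$ to be chosen.
For large $K$, we have $1/K<\eta<1/4$ and $\ln(1/\eta)\le\sqrt{\ln K}$.
Let $\zeta\le\tau$ be the first time at which the largest coordinate of $M_t$ reaches $1/2$ or the third largest reaches $\eta$.
It\^o's formula on each segment gives
\[
\Ho(\uni)=\E\Ho(M_\zeta)+\frac12\E\zeta+\frac12\E\int_0^\zeta\Lambda(M_t,v_t)\dd t\;.
\]
On each segment, $x\mapsto\Hs(p+xv)+x^2/2$ is concave, so Jensen's inequality gives $\E\Hs(M_\zeta)\ge\frac12\E(\tau-\zeta)$. Hence
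\begin{equation}\label{eq:budget}
\E\bigl[(\Ho-\Hs)(M_\zeta)\bigr]+\frac12\E\int_0^\zeta\Lambda(M_t,v_t)\dd t\le2\delta\;.
\end{equation}

\paragraph{Step 2: the path of the true outcome.}
Let $\sigma_t\coloneqq v_{t,Y}/M_{t,Y}$, $V_t\coloneqq\int_0^t\sigma_s^2\dd s$ and $Z\coloneqq\int_0^\zeta(|\sigma_t|-1)^2\dd t$.
The conditional law of $Y$ at time $t$ is $M_t$, so \eqref{eq:slackA} and \eqref{eq:budget} give $\E Z\le4\delta$.
By the triangle inequality in $L^2$, every measurable $S\subset[0,\zeta]$ satisfies
\begin{equation}\label{eq:clock}
\Bigl|\Bigl(\int_S\sigma_t^2\dd t\Bigr)^{1/2}-\mathrm{Leb}(S)^{1/2}\Bigr|\le\sqrt Z\;.
\end{equation}
Conditioning on $Y=k$ is the change of measure with density process $KM_{t,k}$.
By Girsanov's theorem and a time change, $\ln M_{t,Y}=X(V_t)$, where $X$ is a Brownian motion with drift $1/2$ started at $-\ln K$ (on an enlarged probability space).

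Let $a_1<a_2$ be the first times at which $X$ reaches $\ln\eta$ and $\ln(2\eta)$.
The time that $X$ needs to climb a height $r$ has mean $2r$ and variance $8r$.
The time that it spends in $[\ln\eta,\ln(2\eta)]$ between $a_1$ and $a_2$ is almost surely positive, and its law depends on neither $K$ nor $\eta$.
So there are absolute constants $c_0\in(0,1)$ and $C_0$, independent of $c_1$, for which the following event $\mathcal G$ has probability at least $9/10$: both $a_1$ and $a_2$ lie within $C_0\sqrt{\ln K}$ of $2\ln K$, and the occupation time is at least $4c_0$.

Suppose that $\mathcal G$ holds, $Z\le c_0$, and $M_{\zeta,Y}=1/2$. Then $V_\zeta>a_2$, and the set
\[
S\coloneqq\{t<\zeta:V_t\in[a_1,a_2],\ M_{t,Y}\in[\eta,2\eta]\}
\]
has $\int_S\sigma_t^2\dd t\ge4c_0$. By \eqref{eq:clock}, $\mathrm{Leb}(S)\ge c_0$.
Applying \eqref{eq:clock} to $[0,t]$ gives $|\sqrt t-\sqrt{V_t}|\le1$ on $S$.
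Hence $S$ lies in a deterministic interval $J$ of length $C_1\sqrt{\ln K}$, where $C_1$ is an absolute constant.

\paragraph{Step 3: counting.}
Before time $\zeta$, at most two coordinates are at least $\eta$. Thus
\[
\E\,\mathrm{Leb}\{t\in J:t<\zeta,\ M_{t,Y}\in[\eta,2\eta]\}
=\int_J\E\sum_kM_{t,k}\mathbf 1\{t<\zeta,\ M_{t,k}\in[\eta,2\eta]\}\dd t\le4c_1C_1\;.
\]
By Step 2 and Markov's inequality,
\[
\Pb\bigl[M_{\zeta,Y}=\tfrac12\bigr]\le\frac1{10}+\frac{4\delta}{c_0}+\frac{4c_1C_1}{c_0}\le\frac14\;,
\]
once $c_1\coloneqq c_0/(80C_1)$ and $\delta\le c_0/40$.
The left-hand side is at least half the probability that the largest coordinate of $M_\zeta$ equals $1/2$.
So with probability at least $1/2$, the third largest coordinate of $M_\zeta$ equals $\eta$.
Now \eqref{eq:budget} and Lemma~\ref{lem:parity} give
\[
2\delta\ge\tfrac12c_*\eta^{12}=\tfrac12c_*c_1^{12}(\ln K)^{-6}\;.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

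\section{Conclusion}

Pinsker's inequality determines the Shannon entropy to within one bit, as the smallest entropy that satisfies it.
Beyond that precision, the optimum is described by the log--Brier entropy $\Ho$ precisely when the third largest probability is negligible.
This identifies the optimal range of a regularizer on the simplex, and the constants of Proposition~\ref{prop:dual}, up to a vanishing additive error.
We have not determined the exponent of that error, for which our bounds are $1/6$ and $6$.
Nor have we determined the best constant in Corollary~\ref{cor:kraft}, which the loss of $\Ho$ shows to be at least $2/\sqrt e$.

\begin{thebibliography}{99}

\bibitem[Beretta et~al.(2026)]{BCC}
G.~Beretta, T.~Cesari, and R.~Colomboni.
Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies.
arXiv:2602.05744, 2026.

\bibitem[Cesa-Bianchi et~al.(1997)]{CFHHSW}
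N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth.
How to use expert advice.
\emph{Journal of the ACM}, 44, 1997.

\bibitem[Fedotov et~al.(2003)]{FHT}
A.~A. Fedotov, P.~Harremo\"es, and F.~Tops{\o}e.
Refinements of Pinsker's inequality.
\emph{IEEE Transactions on Information Theory}, 49, 2003.

\bibitem[Gatmiry et~al.(2024)]{GSJ}
K.~Gatmiry, J.~Schneider, and S.~Jegelka.
Computing optimal regularizers for online linear optimization.
arXiv:2410.17336, 2024.

\bibitem[Gneiting and Raftery(2007)]{GR}
T.~Gneiting and A.~E. Raftery.
Strictly proper scoring rules, prediction, and estimation.
\emph{Journal of the American Statistical Association}, 102, 2007.

\bibitem[Jiao et~al.(2014)]{JCNVW}
J.~Jiao, T.~A. Courtade, A.~No, K.~Venkat, and T.~Weissman.
Information measures: the curious case of the binary alphabet.
\emph{IEEE Transactions on Information Theory}, 60, 2014.

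\bibitem[Naghshvar et~al.(2015)]{NJW}
M.~Naghshvar, T.~Javidi, and M.~Wigger.
Extrinsic Jensen--Shannon divergence: applications to variable-length coding.
\emph{IEEE Transactions on Information Theory}, 61, 2015.

\bibitem[Neyman(2013)]{Neyman}
A.~Neyman.
The maximal variation of martingales of probabilities and repeated games with incomplete information.
\emph{Journal of Theoretical Probability}, 26, 2013.

\bibitem[Oberman(2007)]{Oberman}
A.~M. Oberman.
The convex envelope is the solution of a nonlinear obstacle problem.
\emph{Proceedings of the American Mathematical Society}, 135, 2007.

\bibitem[Ordentlich and Weinberger(2005)]{OW}
E.~Ordentlich and M.~J. Weinberger.
A distribution dependent refinement of Pinsker's inequality.
\emph{IEEE Transactions on Information Theory}, 51, 2005.

\bibitem[Painsky and Wornell(2020)]{PW}
A.~Painsky and G.~W. Wornell.
Bregman divergence bounds and universality properties of the logarithmic loss.
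\emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem[Pisier(1975)]{Pisier}
G.~Pisier.
Martingales with values in uniformly convex spaces.
\emph{Israel Journal of Mathematics}, 20, 1975.

\bibitem[Revuz and Yor(1999)]{RY}
D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem[Rockafellar(1970)]{Rock}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Shalev-Shwartz(2012)]{SS}
S.~Shalev-Shwartz.
Online learning and online convex optimization.
\emph{Foundations and Trends in Machine Learning}, 4, 2012.

\bibitem[Srebro et~al.(2011)]{SST}
N.~Srebro, K.~Sridharan, and A.~Tewari.
On the universality of online mirror descent.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\end{thebibliography}

\appendix

\section{Martingales and Regret}\label{app:dual}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
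(i): Given $M_{t-1}$, the point $M_t$ lies in the face whose relative interior contains $M_{t-1}$.
On that face, $\Hs$ has a supergradient $g$ at $M_{t-1}$, and \eqref{eq:def} gives
\[
\Hs(M_t)\le\Hs(M_{t-1})+\langle g,M_t-M_{t-1}\rangle-\tfrac12\n{M_t-M_{t-1}}_1^2\;.
\]
Taking expectations and summing bounds the supremum by $2\Hs(p)$.
Conversely, let $2U(p)$ be the supremum over dyadic martingales, so that $0\le U\le\Hs$.
Prepending one step shows that $U$ satisfies \eqref{eq:def} for $\lambda=1/2$.
A bounded midpoint concave function on an interval is concave.
Applied to $\lambda\mapsto U(\lambda p+(1-\lambda)q)+\frac12\lambda^2\n{p-q}_1^2$, this fact gives \eqref{eq:def} for all $\lambda$. Hence $U\ge\Hs$.

(ii) and (iii), upper bounds: We use gain vectors $u_t\in[-1,1]^K$, with sums $X_t$.
Let $\Psi(x)\coloneqq\sup_p\{\langle p,x\rangle+\Hs(p)\}$.
As the conjugate of a $1$-strongly convex function, $\Psi$ is $1$-smooth with respect to $\n{\cdot}_\infty$ \citep{SS}.
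Moreover, $\nabla\Psi\in\Delta^K$, $\Psi(0)=R_K$, and $\Psi(x)\ge\max_kx_k$.
Playing $p_t\coloneqq\nabla\Psi(\eta X_{t-1})$ gives
\[
\max_kX_{T,k}-\sum_{t\le T}\langle p_t,u_t\rangle\le\frac{R_K}{\eta}+\frac{\eta T}{2}\qquad\text{for all }T\;.
\]
This is the bound in (ii). Taking expectations at $T=\tau$ and optimizing $\eta$ gives the bound in (iii).

Sharpness: Fix a nonconstant dyadic martingale from $\uni$, with nonzero steps $\pm d_j$, and let $\Sigma\coloneqq\E\sum_j\n{d_j}_1^2$.
Replace step $j$ by a simple random walk with increments $\pm d_j/n_j$, where $n_j\coloneqq\lceil\n{d_j}_1/\eta\rceil$, run until its displacement is $\pm d_j$.
This takes $n_j^2$ rounds in expectation.
Call the resulting martingale $M$ and its length $\tau$, and let $u_t$ be the coordinatewise sign of $M_t-M_{t-1}$.
Then $X$ is a martingale, every learner has expected gain zero, and
\[
\E\max_kX_{\tau,k}\ge\E\langle M_\tau,X_\tau\rangle=\E\sum_jn_j\n{d_j}_1\ge\frac\Sigma\eta\;,\qquad
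\eta^2\,\E\tau=\eta^2\,\E\sum_jn_j^2\xrightarrow[\eta\to0]{}\Sigma\;.
\]
So any $R$ as in (ii) or (iii) satisfies $R\ge\Sigma/2$. By (i), $R\ge R_K$.
\end{proof}

\section{Tsallis Entropies as Extremal Entropies}\label{app:tsallis}

\begin{proof}[Proof of Proposition~\ref{prop:tsallis}]
The first claim amounts to $\sum_kp_k^{\alpha-2}v_k^2\ge\n{v}_\beta^2$. This is H\"older's inequality, and it is the intermediate step in the proof of \citet{BCC}.

For the second claim, let $\chi(s)\coloneqq s+(1-s)\ln(1-s)$. Then $\chi\ge0$, $\chi(0)=0$, $\chi(1)=1$ and $\chi''(s)=1/(1-s)$.
For $\theta>0$, the function $(1+\theta)G(p)-\bar S_\alpha(p)-4\sum_k\chi(p_k)+4$ is nonnegative at the vertices.
As in part (a), its minimum is attained at a vertex, provided that at every other point there is a tangent $v\ne0$ with
\begin{equation}\label{eq:tsallis}
\sum_kp_k^{\alpha-2}v_k^2-\n{v}_\beta^2\le\frac{4v_1^2}{1-p_1}\;,
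\end{equation}
where $p_1\ge p_2\ge\cdots$.

If $p_1\ge1/2$, take $v=e_1-p$. The left-hand side of \eqref{eq:tsallis} is at most $\sum_kv_k^2/p_k=(1-p_1)/p_1$, and the right-hand side is $4(1-p_1)$.

If $p_1<1/2$, let $\gamma\coloneqq1/\beta\le1$, $\e_k\coloneqq(-1)^{k+1}$, and
\[
m\coloneqq\frac{\sum_k\e_kp_k^\gamma}{\sum_kp_k^\gamma}\;,\qquad v_k\coloneqq p_k^\gamma(\e_k-m)\;.
\]
The numerator of $m$ lies in $[0,p_1^\gamma]$, and the denominator is at least $p_1^\gamma+(1-p_1)^\gamma\ge\max\{1,2p_1^\gamma\}$.
So $0\le m\le\min\{p_1^\gamma,1/2\}$.
Since $\alpha-2+2\gamma=1$ and $\beta\ge1$, the left-hand side of \eqref{eq:tsallis} is at most the variance of $|\e_k-m|$ under $p$.
That variance is at most $m^2\le p_1^{2\gamma}\le4v_1^2$.

Letting $\theta\to0$ gives $G\ge\bar S_\alpha-4$.
\end{proof}

\end{document}
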